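\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\allowdisplaybreaks

\begin{document}
\title{Minimax Classification of Distributions with Fixed-Length, Multi-Phase and Sequential Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distribution classification, each example is a probability distribution that is seen only through a bag of samples. Existing learning rates take the bag sizes as given. We determine, up to constant factors, how many labels, training samples and testing samples are needed when each bag can be collected in $r$ adaptive phases, for every fixed $r$ and for fully sequential sampling. We assume a $\beta$-H\"older posterior in the maximum mean discrepancy, margin exponent $\alpha$ and doubling dimension $d$. With $q=\alpha\beta/2$, excess risk $t^{\beta(1+\alpha)}$ takes $t^{-(2\beta+d)}$ labeled bags of average size $t^{-2/(1+q+\cdots+q^{r-1})}$. Hence two phases improve polynomially on every non-adaptive design. Sequential sampling has a transition at $\alpha\beta=2$. Below it, the optimal average size is $t^{-(2-\alpha\beta)}$. At it, training and testing bags need average sizes $\log(1/t)\log\log(1/t)$ and $\log^2(1/t)$. Above it, training bags of constant average size and a testing bag of logarithmic average size attain the same rate as exact knowledge of all the distributions.
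\end{abstract}

\section{Introduction}

In nonparametric classification, a learner observes $\ell$ labeled points and predicts the label of a new point. Suppose that the posterior probability of each label is $\beta$-H\"older on a $d$-dimensional space and that the margin condition holds with exponent $\alpha$. For regular marginals, Audibert and Tsybakov~\cite{AT} showed that the optimal excess risk is of order $\ell^{-\beta(1+\alpha)/(2\beta+d)}$.

In many applications, the object to be classified is itself a distribution, such as the distribution of the cell measurements of a patient. The learner then sees only a bag of samples from each object. Muandet \emph{et al.}~\cite{SMM} proposed to classify the kernel mean embeddings of such objects, and Lopez-Paz \emph{et al.}~\cite{LP} bounded the surrogate risk of this approach for finite bags. Recently, Fiedler~\cite{Fiedler} proved consistency and obtained learning rates for support vector machines under a geometric margin assumption. For regression, P\'oczos \emph{et al.}~\cite{Poczos} derived rates under H\"older and doubling assumptions, while Szab\'o \emph{et al.}~\cite{Szabo} and Bachoc \emph{et al.}~\cite{Bachoc} found bag sizes, polynomial in $\ell$, that suffice to match the rate for exactly observed distributions.

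In these studies, the size of a bag does not depend on its contents. In hypothesis testing, such dependence has long been known to save samples, both for sequential tests~\cite{Wald,Farrell,Lai} and for tests with two phases~\cite{LJ}. Nonparametric sequential tests that use training data from finitely many fixed distributions were studied in~\cite{HS}. In nested simulation, Broadie, Du and Moallemi~\cite{BDM} and Giles and Haji-Ali~\cite{GH} estimated a probability efficiently by spending most samples on scenarios near a known threshold.

These results leave open how large the bags must be in order to learn a classifier of distributions. Firstly, sufficient bag sizes for a given algorithm do not say what other algorithms and sampling designs can achieve. Secondly, the adaptive methods above know the boundary near which to sample, or face finitely many hypotheses. A learner must find both the boundary and the set on which the distributions lie, and must do so from bags that it has itself cut short. Finally, one would like to know how much of the gain remains when each object can be revisited only once or twice. We answer these questions with matching achievability and converse results. To our knowledge, these are the first minimax rates for distribution classification with data-dependent bag sizes.

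\subsection{Main Contributions}

We begin with the simple case in which the testing distribution is known exactly, which is how the risk is measured in~\cite{Szabo,Bachoc}. We characterize the optimal numbers of labels and training samples for every fixed number of phases and for sequential sampling. With one phase, no choice of bag sizes improves the order of the cost, even if the sizes are unequal and depend on the labels and on other bags. Each additional phase improves the exponent. When $\alpha\beta<2$, we show that $\Theta(\log\log(1/\varepsilon))$ phases are necessary and sufficient to match sequential sampling at excess risk $\varepsilon$. When $\alpha\beta>2$, a constant number of samples per label suffices.

We then treat the general case in which the testing distribution must also be sampled, and we characterize the optimal expected size of the testing bag. One scheme is optimal in all three resources at once. No result has a logarithmic gap, and no constant depends on the number of classes.

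Several ingredients come from earlier work. Refining only the uncertain region is standard in active learning~\cite{Minsker,LCK}, where labels are costly and inputs are exact, and hierarchies of nets are standard in proximity search~\cite{KL}. Our prediction step matches a bag to its nearest reference bag in maximum mean discrepancy (MMD) and samples further when the outcome is ambiguous, as Zhu and Zhou~\cite{ZZ} do for finitely many separated classes. Our phase lengths balance costs as in batched bandits~\cite{PRCS}. Our converse splits the information over sources, as Lee and Valiant~\cite{LV} do for coins, and at $\alpha\beta=2$ it uses a change of measure in the manner of Farrell~\cite{Farrell}. The main new tool is Lemma~\ref{lem:key}, which limits how well any rule with $r$ data-dependent phases can concentrate its samples on the ambiguous sources.

\subsection{Organization of the Rest of the Paper}

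Section~\ref{sec:form} sets up the problem. Sections~\ref{sec:simple} and~\ref{sec:general} give the schemes and results for the simple and general cases. Section~\ref{sec:num} evaluates the results in examples, and Section~\ref{sec:conc} lists remaining questions. The appendix contains the proofs.

\subsection*{Notation}

We write $[n]:=\{1,\ldots,n\}$ and $t_j:=2^{-j}$. Logarithms are natural. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ that depends only on the parameters $(\alpha,\beta,d,L)$ and the kernel $k$ introduced below, and $a\asymp b$ means $a\lesssim b\lesssim a$. In achievability results for finite $r$, constants may also depend on $r$. The distance to an empty set is infinite. All maps and sets are assumed measurable.

\section{Problem Formulation}
\label{sec:form}

\subsection{MMD Metric}

Let $k$ be a positive definite kernel on a space $\calX$, with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\calH$. The embedding of a distribution $P$ is $\mu_P:=\int k(\cdot,x)\,P(\mathrm{d}x)$, and $\MMD(P,Q):=\|\mu_P-\mu_Q\|$~\cite{Gretton}. The empirical embedding of a bag $x_1,\ldots,x_n$ is $\frac1n\sum_{a}k(\cdot,x_a)$. All these vectors have norm at most one.

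\subsection{Simple Case}

Let $(P,Y)$ be a random pair, where the \emph{source} $P$ is a distribution on $\calX$ and $Y\in[M]$ is its label, with $M\ge2$. Let $\rho$ be the law of $P$ and let $\eta_y(P):=\Pr\{Y=y\mid P\}$. For a vector $v\in\mathbb{R}^M$, let $\gap(v)$ be its largest entry minus its second largest entry, and put $\Delta(P):=\gap(\eta(P))$.

Fix $\alpha>0$, $\beta\in(0,1]$, an integer $d\ge1$ and $L\ge1$. We consider all laws of $(P,Y)$ for which there is a set $\Omega$ with $\rho(\Omega)=1$ such that, for all $P,Q\in\Omega$, $s>0$ and $\lambda\ge1$,
\begin{align}
\|\eta(P)-\eta(Q)\|_\infty&\le L\,\MMD(P,Q)^\beta,\label{A1}\\
\rho\{\Delta\le s\}&\le Ls^\alpha,\label{A2}\\
\rho(B(P,\lambda s))&\le L\lambda^d\rho(B(P,s)).\label{A3}
\end{align}
Here $B(P,s):=\{Q\in\Omega:\MMD(P,Q)\le s\}$. Conditions \eqref{A1} and \eqref{A3} are MMD versions of the assumptions of~\cite{Poczos}. Condition \eqref{A2} is the margin condition, in the form that gives ties probability zero. The learner knows $(\alpha,\beta,d,L)$, but not $\Omega$, $\rho$ or $\eta$. Since $\Omega$ has diameter at most two, \eqref{A3} implies
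\begin{align}
\rho(B(P,s))\ge L^{-1}(s/2)^d,\qquad P\in\Omega,\ 0<s\le2.\label{mass}
\end{align}

Define
\begin{align}
\gamma:=\alpha\beta,\qquad q:=\gamma/2,\qquad \kappa_r:=1+q+\cdots+q^{r-1},
\end{align}
with $\kappa_0:=0$, and $\kappa_\infty:=1/(1-q)$ when $q<1$. We assume $\gamma\le d$, which excludes only a degenerate case. Indeed, if $\Delta(P)\le s^\beta$, then $\Delta\le(1+2L)s^\beta$ on $B(P,s)$, so \eqref{A2} and \eqref{mass} give $s^d\lesssim s^\gamma$. For $\gamma>d$, this bounds $\Delta$ away from zero.

Training uses $\ell$ independent copies $(P_i,Y_i)$ of $(P,Y)$. The learner sees the labels and makes a sequence of \emph{requests}. A request names an index $i$ and an integer $n\ge1$, and returns $n$ fresh i.i.d. samples from $P_i$. Each request may depend on everything seen so far and on a random seed. A scheme is \emph{$r$-phase} if it makes at most $r$ requests to each source. We call it \emph{fixed-length} if $r=1$ and \emph{sequential} if $r=\infty$. Let $\tau_i$ be the total number of samples taken from $P_i$.

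After training, an independent pair $(P,Y)$ is drawn. In the simple case, $P$ is revealed and the learner outputs a label $\hat Y$. The excess risk is
\begin{align}
\calE:=\E\Big[\max_y\eta_y(P)-\eta_{\hat Y}(P)\Big].\label{risk}
\end{align}
The pair $(\ell,S)$ is \emph{$(\varepsilon,r)$-achievable} if some $r$-phase scheme with at most $\ell$ sources has $\calE\le\varepsilon$ and $\E\sum_i\tau_i\le S$ under every law satisfying \eqref{A1}--\eqref{A3}.

\subsection{General Case}

In the general case, the testing source $P$ is not revealed. The learner makes at most $r$ requests to it and takes $\tau$ samples in total. The benchmark in \eqref{risk} is still the Bayes classifier that knows $P$. The triple $(\ell,S,N)$ is $(\varepsilon,r)$-achievable if, in addition to the above requirements, $\E\tau\le N$ under every law in the class.

In either case, we say that the \emph{optimal costs} are given by certain functions of $\varepsilon$ if there are constants $c,C>0$ such that the following holds for all sufficiently small $\varepsilon$:
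\begin{itemize}
\item (Achievability) The tuple formed by $C$ times these functions is achievable.
\item (Converse) In every achievable tuple, each coordinate is at least $c$ times the corresponding function, however large the other coordinates are.
\end{itemize}
For the converse parts only, we assume that $k$ has a nonsingular Gram matrix on some $d+1$ points, as the Gaussian kernel does, and that $L$ exceeds a constant $L_0(\alpha,\beta,d,k)$. We state all results in terms of the resolution
\begin{align}
t:=\varepsilon^{1/(\beta+\gamma)}.
\end{align}

\section{Main Results for the Simple Case}
\label{sec:simple}

\subsection{Fixed-Length and Multi-Phase Schemes}

\subsubsection{Scheme Design and Asymptotic Intuition}

The scheme has levels $j=1,\ldots,J$, where $t_J$ is a small constant multiple of $t$. Level $j$ produces a finite set $\calC_j\subset\calH$ of \emph{landmarks} and a subset $\calA_j\subset\calC_j$ of \emph{active} landmarks, near which the label is still in doubt. Put $\calA_0:=\{0\}$ and $v_j:=J-j+1$.

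A \emph{level-$i$ look with weight $w\ge1$} requests $\lceil16wt_i^{-2}\rceil$ fresh samples from a source and returns their empirical embedding. A \emph{schedule} for level $j$ consists of integers $0=i_0<i_1<\cdots<i_h=j$ and weights $w_1,\ldots,w_h\ge1$ with $\sum_ae^{-w_a}\le1/2$.

A \emph{level-$j$ probe with multiplier $m\ge1$} takes, for $a=1,\ldots,h$ in turn, a level-$i_a$ look with weight $mw_a$. If $a<h$ and this look is farther than $20t_{i_a}$ from $\calA_{i_a}$, the probe aborts. If it never aborts, it returns its last look. For finite $r$, we use the schedule
\begin{align}
i_a=\lceil j\kappa_a/\kappa_r\rceil,\qquad w_a=1+\log(2r),\qquad a\in[r],\label{sch1}
\end{align}
with repeated levels deleted.

Let $C_0$ and $C_1$ be the constants chosen in Appendix~\ref{app:ach}. For $j=1,\ldots,J$, training performs three steps.
\begin{enumerate}
\item \emph{Landmarks.} Probe $\lceil C_1Jt_j^{-d}\rceil$ unused sources at level $j$ with multiplier $C_1J$. Keep the returned vectors that lie within $9t_{j-1}$ of $\calA_{j-1}$. Let $\calC_j$ be a maximal subset of the kept vectors with pairwise distances greater than $4t_j$.
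\item \emph{Votes.} Probe $\ell_j:=\lceil C_1v_jt_j^{-(2\beta+d)}\rceil$ unused sources at level $j$ with multiplier one. A source \emph{votes} at $z\in\calC_j$ if its probe returns a vector within $3t_j$ of $z$. Let $\hat\eta^j(z)$ be the vector of label frequencies of the voters at $z$, taken to be uniform if there are none.
\item \emph{Active set.} Put $\calA_j:=\{z\in\calC_j:\gap(\hat\eta^j(z))\le2C_0t_j^\beta\}$.
\end{enumerate}
Each source is probed once, so it receives at most $r$ requests.

Prediction is a \emph{descent} driven by vectors $u_1,\ldots,u_J$. In the simple case, they all equal $\mu_P$. Start with $\calY_0:=[M]$. At level $j$, let $z_j$ be the point of $\calC_j$ nearest to $u_j$, and put
\begin{align}
\calY_j:=\Big\{y\in\calY_{j-1}:\ \hat\eta^j_y(z_j)\ge\max_{y'\in\calY_{j-1}}\hat\eta^j_{y'}(z_j)-2C_0t_j^\beta\Big\}.\label{labels}
\end{align}
If $z_j\notin\calA_j$ or $j=J$, output any label in $\calY_j$. Otherwise, go to level $j+1$. If $\calC_j$ is empty or $u_j$ is unavailable, stop and output any label in $\calY_{j-1}$.

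The intuition is as follows. Locating a source to within $s$ costs about $s^{-2}$ samples and determines its posterior to within $s^\beta$. By \eqref{A2}, only a fraction $s^\gamma$ of the sources then remain in doubt. Phase $a$ of a probe therefore costs about $t_{i_{a-1}}^\gamma t_{i_a}^{-2}$ samples on average, and \eqref{sch1} makes these costs equal.

\subsubsection{Theoretical Results and Discussions}

\begin{theorem}\label{thm1}
For every finite $r$, the optimal costs in the simple case are
\begin{align}
\ell\asymp t^{-(2\beta+d)},\qquad S\asymp t^{-(2\beta+d)}\,\Gamma_r(t),\qquad\text{where }\ \Gamma_r(t):=t^{-2/\kappa_r}.
\end{align}
The constants in the converse do not depend on $r$.
\end{theorem}

Achievability is proved in Appendix~\ref{app:ach}, and the converse in Appendices~\ref{app:key} and~\ref{app:train}.

The number of labels is the one needed for exactly observed inputs~\cite{AT}. Hence the smallest average bag size that preserves the rate $\ell^{-(\beta+\gamma)/(2\beta+d)}$ is of order $\ell^{2/((2\beta+d)\kappa_r)}$.

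For $r=1$, the converse applies to every algorithm and every design in which a bag's size is set before that bag is examined. A second phase divides the exponent of the bag size by $1+\alpha\beta/2$. Thus our two-phase scheme is polynomially cheaper, in the worst case over the class, than any method that works with given bag sizes.

\subsection{Sequential Scheme}

\subsubsection{Scheme Design and Asymptotic Intuition}

Only the schedule changes. If $\gamma<2$, put $g_0:=j$ and $g_a:=\lfloor\frac{1+q}{2}g_{a-1}\rfloor$, stopping when $g_h=0$. We use
\begin{align}
(i_a,w_a)=\begin{cases}
(j-g_a,\ g_a+2)&\text{if }\gamma<2,\\
(a,\ 1+\log(2j))&\text{if }\gamma=2,\\
(a,\ a+1)&\text{if }\gamma>2.
\end{cases}\label{sch2}
\end{align}
Refining from scale $2s$ to scale $s$ costs about $s^{\gamma-2}$ on average. The fine scales dominate when $\gamma<2$, and the coarse scales dominate when $\gamma>2$. In both cases, the weights demand high confidence only where it is cheap. When $\gamma=2$, all scales cost the same and must share the probability of a wrong abort.

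\subsubsection{Theoretical Results and Discussions}

\begin{theorem}\label{thm2}
For $r=\infty$, the optimal costs in the simple case are $\ell\asymp t^{-(2\beta+d)}$ and $S\asymp t^{-(2\beta+d)}\Gamma_\infty(t)$, where
\begin{align}
\Gamma_\infty(t):=\begin{cases}
t^{-(2-\gamma)}&\text{if }\gamma<2,\\
\log(1/t)\log\log(1/t)&\text{if }\gamma=2,\\
1&\text{if }\gamma>2.
\end{cases}
\end{align}
\end{theorem}

Theorem~\ref{thm2} is proved together with Theorem~\ref{thm1}. When $\gamma>2$, a total of $O(\ell)$ samples gives the same rate as exact knowledge of all $\ell$ training distributions. Fixed-length sampling needs order $\ell^{1+2/(2\beta+d)}$ samples for this rate.

When $\gamma<2$, the schedule \eqref{sch2} has $O(\log J)=O(\log\log(1/\varepsilon))$ phases, and this order is necessary. Indeed, $1/\kappa_r-1/\kappa_\infty\ge(1-q)q^r$. Since the converse of Theorem~\ref{thm1} is uniform in $r$, matching the sequential cost within a constant factor forces $q^r\log(1/t)=O(1)$.

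\section{Main Results for the General Case}
\label{sec:general}

Training and the descent are unchanged. It remains to obtain $u_1,\ldots,u_J$ from samples of the testing source. Put $b:=\beta+\gamma+1$.

\subsection{Fixed-Length and Multi-Phase Schemes}

\subsubsection{Scheme Design and Asymptotic Intuition}

We run $J$ probes of the testing source in parallel, on disjoint samples. Probe $j$ has level $j$ and multiplier $bv_j$. Its output is $u_j$, which is unavailable if it aborts. The $a$-th looks of all probes that are still running are merged into one request, so at most $r$ requests are made. We call this the \emph{parallel design}.

Training can afford to lose half of the useful sources, but a wrong abort of the testing source causes an error. Making a single probe reliable enough would cost a logarithmic factor. In the parallel design, the expensive fine probes have only constant confidence. When they fail, a cheaper and more reliable coarse probe limits the loss.

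\subsubsection{Theoretical Results and Discussions}

\begin{theorem}\label{thm3}
For every finite $r$, the optimal costs in the general case are the values of $\ell$ and $S$ in Theorem~\ref{thm1}, together with $N\asymp t^{-2/\kappa_r}$.
\end{theorem}

The proof is in Appendices~\ref{app:ach} and~\ref{app:test}. The converse for $N$ holds even if the law of $(P,Y)$ is known.

Suppose that training and testing bags have the same average budget, so that $S=\ell N$. For large $\ell$ and $N$, Theorem~\ref{thm3} shows that the minimax excess risk is of order
\begin{align}
\ell^{-\frac{\beta(1+\alpha)}{2\beta+d}}+N^{-\frac{\beta(1+\alpha)}{2}\kappa_r}.\label{rate}
\end{align}

\subsection{Sequential Scheme}

\subsubsection{Scheme Design and Asymptotic Intuition}

If $\gamma<2$, we use the parallel design with the schedule \eqref{sch2}. If $\gamma\ge2$, coarse probes are no longer polynomially cheaper than fine ones, so running all of them is wasteful. We then let $u_j$ be a single level-$j$ look with weight $bv_j$, taken only if the descent reaches level $j$. We call this the \emph{on-demand design}.

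\subsubsection{Theoretical Results and Discussions}

\begin{theorem}\label{thm4}
For $r=\infty$, the optimal costs in the general case are the values of $\ell$ and $S$ in Theorem~\ref{thm2}, together with
\begin{align}
N\asymp\begin{cases}
t^{-(2-\gamma)}&\text{if }\gamma<2,\\
\log^2(1/t)&\text{if }\gamma=2,\\
\log(1/t)&\text{if }\gamma>2.
\end{cases}
\end{align}
\end{theorem}

The proof is in Appendices~\ref{app:ach} and~\ref{app:test}. In the three regimes, the second term of \eqref{rate} becomes $N^{-\beta(1+\alpha)/(2-\alpha\beta)}$, $e^{-\Theta(\sqrt N)}$ and $e^{-\Theta(N)}$. Thus exponential decay in the expected bag size is possible exactly when $\alpha\beta>2$, although the classes are not separated. By Theorem~\ref{thm3}, no fixed number of phases achieves it. Comparing with Theorem~\ref{thm2}, a testing bag must be of larger order than an average training bag exactly when $\alpha\beta\ge2$.

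\section{Numerical Examples}
\label{sec:num}

Table~\ref{tab} evaluates Theorems~\ref{thm1}--\ref{thm4} for Lipschitz posteriors. For instance, when $\alpha=2$, a second phase reduces the required bag size to its square root.

\begin{table}[htbp]
\centering
\caption{Order of the optimal average bag size for excess risk $\varepsilon$, with $\beta=1$, $d\ge3$ and the optimal number of labels}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|ccc|cc}
&$r=1$&$r=2$&$r=3$&sequential training&sequential testing\\\hline
$\alpha=1$&$\varepsilon^{-1}$&$\varepsilon^{-2/3}$&$\varepsilon^{-4/7}$&$\varepsilon^{-1/2}$&$\varepsilon^{-1/2}$\\
$\alpha=2$&$\varepsilon^{-2/3}$&$\varepsilon^{-1/3}$&$\varepsilon^{-2/9}$&$\log\frac1\varepsilon\log\log\frac1\varepsilon$&$\log^2\frac1\varepsilon$\\
$\alpha=3$&$\varepsilon^{-1/2}$&$\varepsilon^{-1/5}$&$\varepsilon^{-2/19}$&$1$&$\log\frac1\varepsilon$
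\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conc}

We determined, up to constant factors, the numbers of labels, training samples and testing samples needed to classify distributions under H\"older, margin and doubling conditions. The value of adaptive sampling is governed by the product $\alpha\beta$. Every additional phase gives a polynomial gain, and sequential sampling removes the polynomial growth of the bags when $\alpha\beta\ge2$.

Several questions remain. Firstly, our schemes use the parameters $(\alpha,\beta,d,L)$, and we do not know the price of adapting to them. Secondly, posteriors with $\beta>1$ would require correcting the bias caused by noisy embeddings. Finally, for total variation or Wasserstein distances, learning a landmark can cost much more than comparing a bag with it, so the optimal costs may take a different form.

\appendix

\subsection{Proof of Achievability in Theorems~\ref{thm1}--\ref{thm4}}
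\label{app:ach}

We show that the excess risk is $\lesssim t_J^{\beta+\gamma}$ and that the costs are as claimed with $t_J$ in place of $t$. Choosing $t_J$ as a small constant multiple of $t$ then gives the results. The size of each look is deterministic, so we may imagine that all looks are drawn in advance, whether or not they are requested.

\subsubsection{Looks and probes}

Let $\bar\xi$ be the mean of $n$ i.i.d. vectors of norm at most one in a Hilbert space. Then $\E\|\bar\xi-\E\bar\xi\|\le n^{-1/2}$, and changing one vector changes this norm by at most $2/n$. By McDiarmid's inequality~\cite{McD}, the norm exceeds $n^{-1/2}+x$ with probability at most $e^{-nx^2/2}$. Hence
\begin{align}
\Pr\{\|\bar\xi-\E\bar\xi\|>x\}\le2e^{-nx^2/8},\qquad x>0,\label{conc}
\end{align}
where the bound is trivial for $x<2n^{-1/2}$. In particular, a level-$i$ look $\hat\mu$ with weight $w$ at a source $Q$ satisfies
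\begin{align}
\Pr\{\|\hat\mu-\mu_Q\|>xt_i\mid Q\}\le e^{-wx^2},\qquad x\ge1.\label{look}
\end{align}
Call the look \emph{accurate} if $\|\hat\mu-\mu_Q\|\le t_i$. A probe with multiplier $m$ has an inaccurate look with probability at most $\sum_ae^{-mw_a}\le2^{-m}$.

Fix $P'\in\Omega$, draw $Q\sim\rho$, and let $\hat\mu$ be a level-$i$ look at $Q$ with any weight. Then
\begin{align}
\E\Big[\Big(1+\frac{\MMD(P',Q)}{t_i}\Big)\mathbf 1\{\|\hat\mu-\mu_{P'}\|\le21t_i\}\Big]\le C_2\,\rho(B(P',t_i)),\label{smooth}
\end{align}
where $C_2:=L\big(23\cdot22^d+\sum_{n\ge22}(n+2)(n+1)^de^{-(n-21)^2}\big)$. To see this, split $\Omega$ into $B(P',22t_i)$ and the shells $nt_i<\MMD(P',Q)\le(n+1)t_i$ for $n\ge22$, and apply \eqref{A3} and \eqref{look}. We set
\begin{align}
C_0:=2LC_2+9L+1,\qquad\delta:=2^{-b}/(11^dL).
\end{align}

Define the nominal cost of a level-$j$ schedule as $K_j:=\sum_aw_at_{i_{a-1}}^\gamma t_{i_a}^{-2}$. We bound it in each case.
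\begin{itemize}
\item For \eqref{sch1}, the identity $\kappa_a-q\kappa_{a-1}=1$ gives $2i_a-\gamma i_{a-1}\le2+2j/\kappa_r$. Thus $K_j\lesssim t_j^{-2/\kappa_r}$.
\item For \eqref{sch2} with $\gamma<2$, put $\gamma':=2\gamma/(1+q)<2$. Then $\gamma g_{a-1}\le\gamma'(g_a+1)$, so
$K_j\lesssim t_j^{\gamma-2}\sum_{g\ge0}(g+2)2^{-(2-\gamma')g}\lesssim t_j^{-2/\kappa_\infty}$.
\item For \eqref{sch2} with $\gamma=2$, we have $K_j\lesssim j\log(2j)$.
\item For \eqref{sch2} with $\gamma>2$, we have $K_j\lesssim\sum_a(a+1)2^{-(\gamma-2)a}\lesssim1$.
\end{itemize}
In all cases, $K_j\lesssim\Gamma_r(t_J)$ for $j\le J$.

\subsubsection{Landmarks}

Let $\calG$ be the event that all looks at all Step-1 sources are accurate and that, for each $j$, every $P\in\Omega$ is within $t_j$ of some Step-1 source of level $j$. By \eqref{mass}, a maximal $t_j/2$-separated subset of $\Omega$ has at most $L(8/t_j)^d$ points. The ball of radius $t_j/2$ around any one of them contains no Step-1 source of level $j$ with probability at most $\exp(-C_1J/(4^dL))$. Each Step-1 probe has an inaccurate look with probability at most $2^{-C_1J}$. For large $C_1$, a union bound gives
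\begin{align}
\Pr(\calG^c)\le t_J^{\beta+\gamma}.\label{good}
\end{align}
The event $\calG$ is independent of the Step-2 sources and of the testing source. We use two facts.

\emph{Fact 1: If $\dist(\mu_Q,\calA_{j-1})\le10t_{j-1}$, then a level-$j$ probe of $Q$ with accurate looks does not abort.} Each point of $\calA_{i+1}$ is within $9t_i$ of $\calA_i$. Hence, for $i<j$,
\begin{align*}
\dist(\mu_Q,\calA_i)\le10t_{j-1}+9(t_{j-2}+\cdots+t_i)\le18t_i,
\end{align*}
and an accurate level-$i$ look is within $19t_i$ of $\calA_i$.

\emph{Fact 2: On $\calG$, suppose that $P\in\Omega$ and $\dist(\mu_P,\calA_{j-1})\le8t_{j-1}$. Then $\calC_j$ is nonempty, and whenever $\|u-\mu_P\|\le t_j$, the point of $\calC_j$ nearest to $u$ is within $8t_j$ of $\mu_P$.} Some Step-1 source of level $j$ is within $t_j$ of $P$. By Fact 1, its probe returns a vector within $2t_j$ of $\mu_P$. This vector is within $9t_{j-1}$ of $\calA_{j-1}$, so it is kept. By maximality, $\dist(\mu_P,\calC_j)\le6t_j$. Thus $\dist(u,\calC_j)\le7t_j$, and the claim follows.

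On $\calG$, each $z\in\calC_j$ comes from a source $P_z$ with $\|z-\mu_{P_z}\|\le t_j$. Put $B_z:=B(P_z,t_j)$. Every $Q\in B_z$ satisfies
\begin{align}
\|\mu_Q-z\|\le2t_j,\qquad\dist(\mu_Q,\calA_{j-1})\le10t_{j-1}.\label{ball}
\end{align}
In particular, the balls $B_z$, $z\in\calC_j$, are disjoint.

\subsubsection{Votes}

Call $z\in\calC_j$ \emph{reliable} if $\|\hat\eta^j(z)-\eta(P)\|_\infty\le C_0t_j^\beta$ for all $P\in\Omega$ with $\|\mu_P-z\|\le8t_j$. The function $\gap$ is $2$-Lipschitz in the maximum norm. So, if $z$ is reliable and active, then
\begin{align}
\Delta(P)\le4C_0t_j^\beta\quad\text{for all such }P.\label{active}
\end{align}

Condition on Step-1 data for which $\calG$ holds and on the Step-2 data of levels below $j$. This fixes $\calC_j$. Fix $z\in\calC_j$. By \eqref{ball} and Fact 1, a source in $B_z$ votes at $z$ whenever its looks are accurate. A Step-2 source therefore votes at $z$ with probability $p_z\ge\rho(B_z)/2\gtrsim t_j^d$.

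The last look of a voter $Q$ is within $4t_j$ of $\mu_{P_z}$. Using \eqref{A1}, \eqref{smooth} and $x^\beta\le1+x$, we obtain
\begin{align}
\big\|\E[\eta(Q)\mid Q\text{ votes at }z]-\eta(P_z)\big\|_\infty\le2LC_2t_j^\beta.\label{bias}
\end{align}
Given its source, a label is independent of the probe of that source. Hence, given the set of voters, their labels are i.i.d., and their law is the conditional mean in \eqref{bias}.

By the Chernoff bound, there are at least $\ell_jp_z/2$ voters, except with probability $e^{-\ell_jp_z/8}$. We apply \eqref{conc} to the indicator vectors of their labels with $x=t_j^\beta$. Also, $\|\eta(P)-\eta(P_z)\|_\infty\le9Lt_j^\beta$ whenever $\|\mu_P-z\|\le8t_j$. Under the above conditioning, and for large $C_1$, it follows that
\begin{align}
\Pr\{z\text{ is unreliable}\}\le3\exp(-\ell_jp_zt_j^{2\beta}/16)\le\delta^{v_j}.\label{reliable}
\end{align}

\subsubsection{Training cost}

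On $\calG$, put $V_j:=\sum_{z\in\calA_j}\rho(B_z)$ for $j\ge1$, and $V_0:=1$. For $j\ge2$, \eqref{ball} shows that the disjoint balls $B_z$, $z\in\calC_j$, lie in $\bigcup_{z'\in\calA_{j-1}}B(P_{z'},11t_{j-1})$. Their total mass is thus at most $11^dLV_{j-1}$, and this bound is trivial for $j=1$. By \eqref{active} and \eqref{A2}, the reliable active landmarks contribute at most $L(4C_0)^\alpha t_j^\gamma$ to $V_j$. With \eqref{reliable}, this gives
\begin{align}
\E[V_j\mid\calG]\le L(4C_0)^\alpha t_j^\gamma+2^{-\gamma-1}\E[V_{j-1}\mid\calG].
\end{align}
By induction, $\E[V_j\mid\calG]\lesssim t_j^\gamma$.

Consider a source that is independent of $\calA_i$, such as a source of a later level or the testing source. The conditional probability that its level-$i$ look falls within $20t_i$ of $\calA_i$ is a function of $\calA_i$. By \eqref{smooth}, this function is at most $C_2V_i$ on $\calG$. By \eqref{good}, its expectation is $\lesssim t_i^\gamma$. Consequently,
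\begin{align}
\E[\text{number of samples of a level-$j$ probe with multiplier }m]\lesssim mK_j.\label{probecost}
\end{align}
The scheme uses $\lesssim\sum_j(Jt_j^{-d}+v_jt_j^{-(2\beta+d)})\lesssim t_J^{-(2\beta+d)}$ sources. By \eqref{probecost}, its expected number of training samples is
\begin{align*}
\lesssim\sum_j\big(J^2t_j^{-d}+v_jt_j^{-(2\beta+d)}\big)K_j\lesssim t_J^{-(2\beta+d)}\Gamma_r(t_J).
\end{align*}

\subsubsection{Excess risk}

We treat the simple and general cases together, and we work on $\calG$. Call level $j$ of the descent \emph{clean} if $u_j$ is available, $\|u_j-\mu_P\|\le t_j$, and $z_j$ exists and is reliable. Let $\calR_j$ be the event that the descent reaches level $j$ and all earlier levels are clean. Let $\calF_j$ be the event that $\calR_j$ occurs and level $j$ is not clean. The \emph{loss} of a label $y$ is $\max_{y'}\eta_{y'}(P)-\eta_y(P)$.

We claim that the following hold on $\calR_j$:
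\begin{itemize}
\item $\dist(\mu_P,\calA_{j-1})\le8t_{j-1}$ and $\Delta(P)\le4C_0t_{j-1}^\beta$;
\item $\calY_{j-1}$ contains every label of zero loss, and all its labels have loss at most $4C_0t_{j-1}^\beta$.
\end{itemize}
This is trivial for $j=1$. Suppose that it holds for $j$ and that level $j$ is clean. Fact 2 gives $\|z_j-\mu_P\|\le8t_j$, so $\|\hat\eta^j(z_j)-\eta(P)\|_\infty\le C_0t_j^\beta$. A label of zero loss then has an estimate within $2C_0t_j^\beta$ of the largest estimate, so it survives in \eqref{labels}. Every survivor has loss at most $4C_0t_j^\beta$. If $z_j$ is active, \eqref{active} completes the induction step. If $z_j$ is inactive, only one label has an estimate within $2C_0t_j^\beta$ of the largest. That label is then the only survivor, and the output has zero loss.

The event $\calR_j$ is determined by $P$, the Step-1 data, the Step-2 data of levels below $j$, and $u_1,\ldots,u_{j-1}$. Given these, on $\calR_j$, Fact 1 and \eqref{look} show that $u_j$ is unavailable or inaccurate with probability at most $2^{-bv_j}$. The choice of $z_j$ does not use the Step-2 data of level $j$. So \eqref{reliable} applies, and $z_j$ is unreliable with probability at most $2^{-bv_j}$. By the claim and \eqref{A2},
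\begin{align}
\Pr(\calR_j\mid\calG)\lesssim t_j^\gamma,\qquad\Pr(\calF_j\mid\calG)\lesssim t_j^\gamma2^{-bv_j}.\label{fail}
\end{align}
On $\calF_j$, the output lies in $\calY_{j-1}$ and has loss $\lesssim t_j^\beta$. If no $\calF_j$ occurs, the loss is zero unless $\calR_J$ occurs, in which case it is $\lesssim t_J^\beta$. Therefore
\begin{align}
\calE\lesssim\Pr(\calG^c)+t_J^{\beta+\gamma}+\sum_{j=1}^Jt_j^{\beta+\gamma}2^{-bv_j}\lesssim t_J^{\beta+\gamma}.
\end{align}

\subsubsection{Testing cost}

For the parallel design, \eqref{probecost} gives
\begin{align*}
\E\tau\lesssim\sum_jv_jK_j\lesssim\sum_jv_jt_j^{-2/\kappa_r}\lesssim t_J^{-2/\kappa_r}.
\end{align*}
This covers finite $r$, and also $r=\infty$ with $\gamma<2$. For the on-demand design, \eqref{good} and \eqref{fail} show that level $j$ is reached with probability at most
\begin{align*}
\Pr(\calG^c)+\Pr(\calR_j\mid\calG)+\sum_{i<j}\Pr(\calF_i\mid\calG)\lesssim t_j^\gamma.
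\end{align*}
Thus $\E\tau\lesssim\sum_jv_jt_j^{\gamma-2}$, which is $\lesssim J^2$ if $\gamma=2$ and $\lesssim J$ if $\gamma>2$. This completes the achievability proofs.

\subsection{A Bound for Adaptive Sampling of One Source}
\label{app:key}

In the rest of the appendix, $t$ is a small free parameter and $|\cdot|$ is the maximum norm on $\mathbb R^d$. Let $x_0,\ldots,x_d\in\calX$ have a nonsingular Gram matrix. For $\theta\in[-2,2]^d$, let $P_\theta$ give mass $(4+\theta_a)/(8d)$ to $x_a$ for each $a\in[d]$, and the remaining mass to $x_0$. Then $\MMD(P_\theta,P_{\theta'})\asymp|\theta-\theta'|$.

Each symbol $x$ satisfies $|P_{\theta+u}(x)/P_\theta(x)-1|\le|u|/2$. Hence
\begin{align}
\KL(P_{\theta+u}\|P_\theta)\le\chi^2(P_{\theta+u}\|P_\theta)\le|u|^2/4.\label{chi}
\end{align}
We also write $P_\theta$ for the law of an i.i.d. stream of symbols, and $P_\pi:=\int P_\theta\,\pi(\mathrm d\theta)$ for its mixture under a prior $\pi$. The corresponding expectations are $\E_\theta$ and $\E_\pi$.

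The probability of one symbol is affine in $\theta$. For every string $x$ of length $n$, the inequality of arithmetic and geometric means therefore gives
\begin{align}
\frac{P_{\theta+u}(x)+P_{\theta-u}(x)}2\ge P_\theta(x)\Big(1-\frac{|u|^2}4\Big)^{n/2}\ge\frac{P_\theta(x)}2\qquad\text{if }|\theta|\le1,\ |u|\le1,\ n|u|^2\le1.\label{amgm}
\end{align}

Call a pair of priors $(\pi,\nu)$ \emph{$\gamma$-spread} if $\nu$ is supported on $[-1,1]^d$ and the following holds for each $s\in(0,1]$. There is a symmetric random vector $U$ with $|U|\le s$, independent of $\theta\sim\nu$, such that the law of $\theta+U$ is $\lesssim s^{-\gamma}\pi$ as a measure. In this case, every event $E$ satisfies
\begin{align}
P_\pi(E)\gtrsim s^\gamma\,\E\Big[\frac{P_{\theta+U}(E)+P_{\theta-U}(E)}2\Big].\label{spread}
\end{align}

A \emph{deterministic $r$-phase rule} reads a stream in at most $r$ requests. Whether it makes another request, and the size of that request, are functions of the string read so far. Let $0=n_0<n_1<n_2<\cdots$ be its cumulative sample sizes and let $\tau\le\infty$ be its total sample size.

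\begin{lemma}\label{lem:key}
Let $(\pi,\nu)$ be $\gamma$-spread and let $1\le r\le\infty$. For all sufficiently small $t$, every deterministic $r$-phase rule satisfies
\begin{align}
\E_\nu\min\{1,\tau t^2\}\lesssim\frac{\E_\pi\tau}{\Gamma_r(t)}.
\end{align}
Neither the constant nor the range of $t$ depends on $r$.
\end{lemma}

\begin{proof}
Apply \eqref{spread} and \eqref{amgm} with $s=(1+n)^{-1/2}$. Every string $x$ of length $n$ satisfies $P_\pi(x)\gtrsim(1+n)^{-q}P_\nu(x)$. Multiply this by the size of the request made after reading $x$, and sum over all strings at which a request is made. This gives
\begin{align}
\E_\pi\tau\gtrsim\E_\nu W,\qquad W:=\sum_{a\ge1}\frac{n_a-n_{a-1}}{(1+n_{a-1})^q}.\label{W}
\end{align}
We now bound $W$ on each sample path. Note that $W\ge\sum_{n=1}^\tau n^{-q}$. In particular, $W\ge1$ if $\tau\ge1$.

\emph{Finite $r$.} Since $n_a\le W(1+n_{a-1})^q$, we have $1+n_a\le(1+W)(1+n_{a-1})^q$. By induction, $1+\tau\le(1+W)^{\kappa_r}$, so $\tau^{1/\kappa_r}\le2W$. As $\kappa_r\ge1$,
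\begin{align*}
\min\{1,\tau t^2\}\le(\tau t^2)^{1/\kappa_r}\le2W/\Gamma_r(t).
\end{align*}

\emph{The case $r=\infty$, $q\ne1$.} If $q<1$, then $W\ge\tau^{1-q}$, so $\min\{1,\tau t^2\}\le(\tau t^2)^{1-q}\le Wt^{2-\gamma}$. If $q>1$, we use $\min\{1,\tau t^2\}\le W$.

\emph{The case $r=\infty$, $q=1$.} Put $T:=\log(1/t)$, $G(n):=P_\nu\{\tau>n\}$ and $p:=G(1/t)$. Since $\E_\nu\min\{1,\tau t^2\}\le p+t\,\E_\nu W$, it suffices to prove
\begin{align}
\E_\pi\tau\gtrsim pT\log T.\label{lil}
\end{align}
If $G(t^{-1/4})\ge p\log T$, this follows from \eqref{W} and $W\ge\log(1+\tau)$. Assume therefore that $G(t^{-1/4})<p\log T$.

Let $n$ be a power of two in $[t^{-1/2},t^{-1}]$. Put $n':=\lceil n/\log T\rceil$ and $s:=(n')^{-1/2}$. For small $t$, we have $t^{-1/4}\le n'\le n$. Fix $|\theta|\le1$, $|u|\le s$, and a string $x$ of length $n'$ on which $\tau>n'$. Write $\phi_\theta(x):=P_\theta\{\tau\le n\mid x\}$.

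The event $\{\tau\le n\}$ depends only on the first $n$ symbols, and $(1+s^2/4)^n\le T^{1/4}$. By the Cauchy--Schwarz inequality and \eqref{chi},
\begin{align*}
\phi_{\theta\pm u}(x)\le\sqrt{T^{1/4}\phi_\theta(x)}\le\tfrac12+\tfrac12T^{1/4}\phi_\theta(x).
\end{align*}
Thus $1-\phi_{\theta\pm u}(x)\ge\frac12(1-T^{1/4}\phi_\theta(x))_+$. Combining this with \eqref{amgm} at length $n'$ and summing over $x$ gives
\begin{align*}
\frac{P_{\theta+u}\{\tau>n\}+P_{\theta-u}\{\tau>n\}}2\ge\frac14\Big(P_\theta\{\tau>n'\}-T^{1/4}P_\theta\{n'<\tau\le n\}\Big).
\end{align*}
Now use \eqref{spread}, with $s^\gamma=s^2\asymp(\log T)/n$, and $G(n')\ge p$. We obtain
\begin{align}
nP_\pi\{\tau>n\}\gtrsim\log T\,\big(p-T^{1/4}(G(n')-G(n))\big)_+.\label{window}
\end{align}
There are $\asymp T$ admissible values of $n$, and the left sides of \eqref{window} sum to at most $2\E_\pi\tau$. The intervals $(n',n]$ lie above $t^{-1/4}$ and cover each point at most $1+\log_2\log T$ times. Hence
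\begin{align*}
T^{1/4}\sum_n(G(n')-G(n))\le p\,T^{1/4}(1+\log_2\log T)\log T=p\cdot o(T).
\end{align*}
Summing \eqref{window} over $n$ proves \eqref{lil}.
\end{proof}

\subsection{Proof of the Converse in Theorems~\ref{thm1} and~\ref{thm2}}
\label{app:train}

We show that there is a constant $c>0$, independent of $r$, such that for all small $t=2^{-J}$,
\begin{align}
\min\{\ell,\ S/\Gamma_r(t)\}\le c\,t^{-(2\beta+d)}\quad\Longrightarrow\quad\calE\ge c\,t^{\beta+\gamma}\ \text{ for some law in the class}.\label{goal}
\end{align}
The converse follows by taking the smallest dyadic $t$ with $ct^{\beta+\gamma}>\varepsilon$, because multiplying $t$ by a constant changes $\Gamma_r(t)$ by a factor that is bounded uniformly in $r$.

\subsubsection{The hard laws}

Let $\pi$ be uniform on the lattice $\Theta:=t\mathbb Z^d\cap[-2,2]^d$. Each point has mass $\omega\asymp t^d$. Choose $I\subset[J-1]$ such that $I\cap[j]$ has $\lfloor j(1-\gamma/d)\rfloor$ elements for every $j<J$. Define
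\begin{align}
Z:=\Big\{\sum_{j\in I}2^{-j}\zeta_j:\ \zeta_j\in\{0,1\}^d\Big\}\subset2t\mathbb Z^d\cap[0,1)^d,
\end{align}
and let $\nu$ be uniform on $Z$. For $j<J$, the set $Z$ meets $\asymp2^{j(d-\gamma)}$ half-open dyadic cubes of side $2^{-j}$, and these cubes have equal $\nu$-mass. Hence $Z$ has $\asymp t^{\gamma-d}$ points, and for all $t\le s\le1$ and all $\theta'$,
\begin{align}
\nu\{\theta:|\theta-\theta'|\le s\}\lesssim s^{d-\gamma},\qquad\pi\{\theta:\dist(\theta,Z)\le s\}\lesssim s^\gamma.\label{cantor}
\end{align}

The pair $(\pi,\nu)$ is $\gamma$-spread. Indeed, take $U$ uniform on $t\mathbb Z^d\cap[-s,s]^d$, so that $\theta+U\in\Theta$. If $s\ge t$, each atom of $\theta+U$ has mass $\lesssim s^{d-\gamma}(t/s)^d\asymp s^{-\gamma}\omega$. If $s<t$, then $U=0$, and each atom has mass $\asymp t^{d-\gamma}\lesssim s^{-\gamma}\omega$.

For $z\in Z$, put $z':=z+(t,0,\ldots,0)$, which is not in $Z$. For $\sigma\in\{-1,1\}^Z$, define $g_\sigma$ on $\Theta$ by
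\begin{align}
g_\sigma(z):=\sigma_zt^\beta,\qquad g_\sigma(z'):=-\sigma_zt^\beta\qquad(z\in Z),
\end{align}
and by $g_\sigma(\theta):=\dist(\theta,Z)^\beta$ at all other points. Under law $\sigma$, the source is $P_\theta$ with $\theta\sim\pi$. The posterior is $\eta_1=\frac12+g_\sigma/16$ and $\eta_2=1-\eta_1$, and both lie in $[1/4,3/4]$.

These laws belong to the class when $L\ge L_0$:
\begin{itemize}
\item The function $g_\sigma$ differs from $\dist(\cdot,Z)^\beta$ by at most $2t^\beta$, and distinct lattice points are at least $t$ apart. This gives \eqref{A1}.
\item We have $\Delta=\frac18\max\{t,\dist(\theta,Z)\}^\beta$. With \eqref{cantor}, this gives \eqref{A2}.
\item A ball of radius $s$ around a lattice point has mass $\asymp\min\{1,\max\{s,t\}\}^d$. This gives \eqref{A3}.
\end{itemize}

\subsubsection{Information about one sign}

Let $\mathbb Q_\sigma$ be the law of the training transcript, including the seed. Let $\sigma^z$ be $\sigma$ with the sign at $z$ reversed. For $y\in\{1,2\}$ and a string $x$, put $f_\sigma(y,x):=\omega\sum_{\theta\in\Theta}\eta_y(P_\theta)P_\theta(x)$, with $\eta$ taken under law $\sigma$.

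Given the seed, the probability of a transcript consistent with the scheme is $\prod_if_\sigma(Y_i,X_i)$, where $X_i$ is the string read from source $i$. Hence
\begin{align}
\KL(\mathbb Q_\sigma\|\mathbb Q_{\sigma^z})=\sum_{i=1}^\ell\E\log\frac{f_\sigma(Y_i,X_i)}{f_{\sigma^z}(Y_i,X_i)},\label{split}
\end{align}
where the expectations are under law $\sigma$.

Fix $i$. Condition on the seed and on the labels and entire streams of all other sources. These are independent of source $i$ and its label. For each value $y$ of $Y_i$, the scheme now acts on source $i$ as a deterministic $r$-phase rule, whose total sample size we denote by $\tau_{i,y}$. Since $\eta_y\ge1/4$,
\begin{align}
\E\tau_i\ge\frac14\,\E\sum_{y=1}^2\E_\pi\tau_{i,y}.\label{budget}
\end{align}
As $S<\infty$, for almost every conditioning these rules stop almost surely under every $P_\theta$, $\theta\in\Theta$. Let $\mathcal L_y$ be the set of strings at which the rule for $y$ stops. Then $f_\sigma$ and $f_{\sigma^z}$ are probability distributions on $\{(y,x):x\in\mathcal L_y\}$.

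In the following formulas, $P_z$ and $P_{z'}$ are the members of the family $P_\theta$ at $\theta=z$ and $\theta=z'$. We have
\begin{align*}
|f_\sigma(y,x)-f_{\sigma^z}(y,x)|=\frac{\omega t^\beta}8|P_z(x)-P_{z'}(x)|,\qquad f_{\sigma^z}(y,x)\ge\frac\omega4\big(P_z(x)+P_{z'}(x)\big).
\end{align*}
Bounding the KL divergence by the $\chi^2$ divergence, the conditional value of the $i$-th term of \eqref{split} is at most
\begin{align}
\frac{\omega t^{2\beta}}8\sum_{y=1}^2H_y,\qquad H_y:=\sum_{x\in\mathcal L_y}\Big(\sqrt{P_z(x)}-\sqrt{P_{z'}(x)}\Big)^2.\label{hell}
\end{align}

Let $H_y^*$ be the same sum for the rule truncated after $n^*:=t^{-2}$ symbols. It is at most the KL divergence between the two truncated laws. By Wald's identity and \eqref{chi},
\begin{align*}
H_y^*\le\frac{t^2}4\E_z\min\{\tau_{i,y},n^*\}=\frac14\E_z\min\{1,\tau_{i,y}t^2\}.
\end{align*}
Summing the inequality $P_{z'}(x)\le2P_z(x)+2(\sqrt{P_z(x)}-\sqrt{P_{z'}(x)})^2$ over the strings at which truncation occurs gives $P_{z'}\{\tau_{i,y}>n^*\}\le2P_z\{\tau_{i,y}>n^*\}+2H_y^*$. Therefore
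\begin{align}
H_y\le H_y^*+P_z\{\tau_{i,y}>n^*\}+P_{z'}\{\tau_{i,y}>n^*\}\le4\,\E_z\min\{1,\tau_{i,y}t^2\}.\label{hell2}
\end{align}

The rules $\tau_{i,y}$ do not depend on $z$. We average \eqref{split}, \eqref{hell} and \eqref{hell2} over $z\sim\nu$, and then apply Lemma~\ref{lem:key} and \eqref{budget}. For every $\sigma$, this yields
\begin{align}
\sum_{z\in Z}\nu(z)\,\KL(\mathbb Q_\sigma\|\mathbb Q_{\sigma^z})
\lesssim t^{2\beta+d}\sum_{i,y}\E\,\E_\nu\min\{1,\tau_{i,y}t^2\}
\lesssim t^{2\beta+d}\min\Big\{\ell,\frac S{\Gamma_r(t)}\Big\}.\label{avgKL}
\end{align}

\subsubsection{Excess risk}

We finish with Assouad's argument~\cite{Tsybakov}. Under the hypothesis of \eqref{goal} with small $c$, the left side of \eqref{avgKL} is at most $1/2$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb Q_\sigma$ and $\mathbb Q_{\sigma^z}$ is at most $1/2$ on average over $z$.

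Reversing $\sigma_z$ changes the Bayes label of $P_z$. On average over uniform $\sigma$ and $z\sim\nu$, the prediction at $P_z$ therefore differs from the Bayes label with probability at least $1/4$. Each such error has loss at least $t^\beta/8$, and $\pi(Z)\asymp t^\gamma$. The average excess risk is thus $\gtrsim t^{\beta+\gamma}$, which proves \eqref{goal}.

\subsection{Proof of the Converse in Theorems~\ref{thm3} and~\ref{thm4}}
\label{app:test}

A learner that is given $P$ can simulate samples from it. So the bounds on $\ell$ and $S$ carry over from the simple case, and it remains to bound $N$.

We use one fixed law. Let $\vartheta\in[-1,1]$ have the law $\pi$ with density $\frac\gamma2|\vartheta|^{\gamma-1}$, and identify $\vartheta$ with $(\vartheta,0,\ldots,0)$. The source is $P_\vartheta$, and the posterior is
\begin{align}
\eta_1=\tfrac12+\tfrac14\,\mathrm{sign}(\vartheta)|\vartheta|^\beta,\qquad\eta_2=1-\eta_1.
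\end{align}
Condition \eqref{A1} is immediate, and \eqref{A2} follows from $\pi[-s,s]=s^\gamma$. For $s\le1$, a ball of radius $s$ around $\vartheta$ has mass $\asymp s(|\vartheta|+s)^{\gamma-1}$. Thus \eqref{A3} holds, since $\max\{1,\gamma\}\le d$.

Let $\nu$ be the point mass at $\vartheta=0$. Then $(\pi,\nu)$ is $\gamma$-spread, with $U$ distributed as $\pi$ conditioned on $[-s,s]$. The training data and the seed are independent of the testing source. Conditioning on them gives a deterministic $r$-phase rule, and all probabilities below are averaged over them.

\subsubsection{Finite $r$, or $r=\infty$ with $\gamma<2$}

Suppose that $N\le c\,\Gamma_r(t)$, and put $n^*:=\lfloor t^{-2}\rfloor$. For small $c$, Lemma~\ref{lem:key} gives $P_0\{\tau>n^*\}\le0.1$. Hence there is $y\in\{1,2\}$ for which the event $\{\tau\le n^*,\ \hat Y\ne y\}$ has probability at least $0.45$ under $P_0$.

This event depends only on the first $n^*$ symbols of the stream. By \eqref{chi} and Pinsker's inequality, its probability under $P_\vartheta$ is at least $0.45-\sqrt{1/8}>0.09$ for all $|\vartheta|\le t$. The label $y$ is the Bayes label on one of the intervals $[t/2,t]$ and $[-t,-t/2]$. That interval has mass $\asymp t^\gamma$, and on it every other label has loss $\gtrsim t^\beta$. Thus $\calE\gtrsim t^{\beta+\gamma}$. Taking $t$ to be a large constant multiple of $\varepsilon^{1/(\beta+\gamma)}$ proves the bound on $N$.

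\subsubsection{The case $r=\infty$ with $\gamma\ge2$}

We may assume $N<\infty$, so that $\E_{\vartheta}\tau$ and $\E_{-\vartheta}\tau$ are finite for almost every $\vartheta>0$. By Wald's identity and \eqref{chi}, the KL divergence between the transcripts under $\vartheta$ and $-\vartheta$ is at most $\vartheta^2\E_\vartheta\tau$. The Bretagnolle--Huber inequality~\cite{Tsybakov} states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\KL(\mathbb P\|\mathbb Q)}$ for every event $E$. Therefore
\begin{align}
P_\vartheta\{\hat Y\ne1\}+P_{-\vartheta}\{\hat Y=1\}\ge\tfrac12\exp(-\vartheta^2\E_\vartheta\tau).\label{BH}
\end{align}
For $j\ge0$, let $m_j$ be the $\pi$-average of $\E_\vartheta\tau$ over $(t_{j+1},t_j]$. This interval has mass $\asymp t_j^\gamma$. Integrating \eqref{BH} over it and using Jensen's inequality gives
\begin{align*}
\varepsilon\ge\calE\gtrsim t_j^{\beta+\gamma}\exp(-t_j^2m_j).
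\end{align*}
For small $\varepsilon$, it follows that $m_j\gtrsim t_j^{-2}\log(1/\varepsilon)$ whenever $t_j^{\beta+\gamma}\ge\sqrt\varepsilon$. Consequently,
\begin{align}
N\gtrsim\sum_jt_j^\gamma m_j\gtrsim\log\frac1\varepsilon\sum_{j\ge0:\ t_j^{\beta+\gamma}\ge\sqrt\varepsilon}t_j^{\gamma-2}.
\end{align}
The last sum is $\asymp\log(1/\varepsilon)$ if $\gamma=2$, and it is at least one if $\gamma>2$. This completes the proofs.

\end{document}
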